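# Deep ReLU networks with Lipschitz stable parameter selection approximate Besov classes at the exact rate $n^{-s/d}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic task in the theory of deep learning is to determine how accurately artificial neural networks (ANNs) of a given size can approximate a class of functions. The fastest known rates for Sobolev and Besov classes rely on parameters that depend discontinuously on the target function. DeVore, Hanin, and Petrova asked which rates remain possible if the parameter selection is continuous, and which remain possible if both the selection and the realization map are Lipschitz. The difficulty lies in the nonlinear regime, where the network has to adapt to the location of the singularities of the target. The main result of this article concerns every Besov ball of smoothness $s$ that is compactly embedded in $L_p([0,1]^d)$. For $1\le p<\infty$ we prove that ReLU networks of bounded width and depth $n$ attain the error $O(n^{-s/d})$ with a selection and a realization map whose Lipschitz constants do not depend on $n$. Only biases are selected, and all weights are fixed in advance. No continuous selection has a better rate. For $p=\infty$ we obtain the same rate with a Lipschitz constant of order $(\ln\ln n)^2$, and every smaller exponent with bounded constants. As a consequence, we determine the stable manifold widths of Besov balls for all $p<\infty$. In the nonlinear regime these were previously known for $p=2$, and not through networks.

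**Contents**

1. Introduction
2. Properties of functions in Besov balls
3. Artificial neural network (ANN) calculus
4. Lipschitz stable codes for sparse vectors and sparse piecewise polynomials
5. Lipschitz stable ANN approximations for Besov balls

## 1 Introduction

A method of approximation by artificial neural networks (ANNs) consists of two maps. The *parameter selection* assigns a parameter vector to the target function, and the *realization map* assigns a function to the parameter vector. In applications the target is known only up to noise, and the parameters are computed only up to numerical error. It is therefore important to know which approximation rates are compatible with the stability of both maps.

Without a stability requirement, approximation by deep networks with the rectified linear unit (ReLU) activation is well understood. Consider functions on $[0,1]^d$ with $s$ derivatives in $L_\tau$, and measure the error in $L_p$. Yarotsky [18] obtained the rate $n^{-s/d}$, up to logarithms, with $n$ parameters for $\tau=p=\infty$. Suzuki [17] extended this rate to the *nonlinear regime* $\tau<p$ by choosing B-splines adaptively. Networks of bounded width and depth $n$ even reach the rate $n^{-2s/d}$; see Yarotsky [19], Yarotsky & Zhevnerchuk [20], Lu et al. [10], and, for the nonlinear regime, Siegel [14]. However, no continuous selection of $n$ parameters can beat the rate $n^{-s/d}$ (see DeVore et al. [7, 8] and Siegel [15]).

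This led DeVore, Hanin, & Petrova [6, Section 9] to pose the following problem for Besov balls that are compactly embedded in $L_p$: find matching upper and lower bounds for deep ReLU networks when the selection and the realization map are Lipschitz, and also when the selection is merely continuous. For $\tau\ge p$ one can use linear methods. For $\tau<p$ the network must follow the large local coefficients of the target, and their positions jump as the target varies.

There are partial answers if one allows arbitrary parametrizations in place of networks. Continuous maps then attain the rate $n^{-s/d}$ by [8], without a bound on their Lipschitz constants. Cohen, DeVore, Petrova, & Wojtaszczyk [5] introduced the *stable manifold widths*, for which both maps must have Lipschitz constants independent of $n$. They determined these widths in Hilbert spaces by means of the Johnson–Lindenstrauss lemma and a Lipschitz extension theorem. Their bounds for other Banach spaces lose a power of $n$, and they left open the stable widths of Besov balls in $L_p$ for $p\ne2$. We also refer to Petrova & Wojtaszczyk [13] for widths in which only the realization map has to be Lipschitz.

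Theorem 1.1 below answers the continuous part of the problem for all $p\in[1,\infty]$ and the Lipschitz part for all $p\in[1,\infty)$. In its statement, an ANN of depth $L$ is a composition of $L+1$ affine maps with the componentwise ReLU between them, and its width is the size of its largest hidden layer. An *ANN with $m$ free biases* is an ANN in which $m$ biases form a variable vector $\theta\in\mathbb R^m$, while all weights and all other biases are fixed. Its realization map sends $\theta$ to the function that the network computes on $[0,1]^d$.

**Theorem 1.1.** *Let $d\in\mathbb N$, $s\in(0,\infty)$, $\tau,q\in(0,\infty]$, $p\in[1,\infty]$ satisfy $s>d(1/\tau-1/p)$, let $L_p=L_p([0,1]^d)$, let $K$ be the unit ball of the Besov space $B^s_q(L_\tau([0,1]^d))$, and for every $n\in\mathbb N$ let*

$$\Gamma_n=\begin{cases}1&\text{if }p<\infty,\\ \ln\ln(n+15)&\text{if }p=\infty.\end{cases}$$

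*Then there exist $c,C\in(0,\infty)$ such that the following statements hold.*

*(i) For every $n\in\mathbb N$ there exist $m\le n$, a norm $\|\cdot\|$ on $\mathbb R^m$, a map $a_n\colon L_p\to\mathbb R^m$, and an ANN of width at most $C$ and depth at most $n$ with $m$ free biases and realization map $M_n$, such that for all $f,f'\in L_p$, $\theta,\theta'\in\mathbb R^m$ it holds that*

$$\|a_n(f)-a_n(f')\|\le C\|f-f'\|_p,\qquad \|M_n(\theta)-M_n(\theta')\|_p\le C\,\Gamma_n^2\,\|\theta-\theta'\|,\tag{1.1}$$

*and such that*

$$\sup_{f\in K}\|f-M_n(a_n(f))\|_p\le Cn^{-s/d}.\tag{1.2}$$

*(ii) If $p=\infty$ and $0<\alpha<s/d$, then item (i) also holds with $1$ in place of $\Gamma_n$, with $n^{-\alpha}$ in place of $n^{-s/d}$, and with a constant that depends on $\alpha$.*

*(iii) For every $n\in\mathbb N$, every continuous $a\colon K\to\mathbb R^n$, and every $M\colon\mathbb R^n\to L_p$ it holds that $\sup_{f\in K}\|f-M(a(f))\|_p\ge cn^{-s/d}$.*

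Items (i) and (ii) are deduced from Theorems 5.2 and 5.3 in Subsection 5.4. Item (iii) is known, and we include its short proof as Lemma 2.2.

Let us explain the hypotheses and the scope of the theorem. The inequality $s>d(1/\tau-1/p)$ is the condition for $K$ to be precompact in $L_p$. The networks in item (i) have $O(n)$ weights and biases in total. Hence item (iii) shows that the rate in (1.2) could not be improved even if all of them were selected continuously.

The estimates in (1.1) express stability in the sense of [5], which allows any norm on the parameter space. Our norm is an explicit iterated sum of weighted $\ell_1$-, $\ell_p$-, and $\ell_\infty$-norms. For $p<\infty$, a target $f\in K$, an arbitrary noisy version $\tilde f\in L_p$ of it, and an arbitrary computed parameter vector $\theta$, the theorem gives

$$\|f-M_n(\theta)\|_p\le Cn^{-s/d}+C^2\|f-\tilde f\|_p+C\|\theta-a_n(\tilde f)\|.$$

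Two limitations should be stated. First, the estimate for $M_n$ concerns the selected parameters. The remaining weights depend only on $n$ and on the class, and we claim no stability with respect to them. A global estimate requires some restriction of this kind, since the realization map grows superlinearly on the full parameter space. Second, for $p=\infty$ we do not know whether the exact rate and bounded Lipschitz constants can be attained at the same time.

The proof has two main ingredients. The first is a nonlinear code for sparse vectors that is Lipschitz in every $\ell_p$. Coordinates are hashed into buckets, and each bucket stores the address of its largest entry, multiplied by the lead of that entry over the second largest. An address therefore fades to zero before it changes. Hashing by expanders and storing addresses bit by bit are standard in linear sparse recovery (see Berinde et al. [3]). But linear maps that nearly preserve $\ell_p$-norms of $k$-sparse vectors need about $k^p$ rows when $p\in(1,\infty)\setminus\{2\}$ (see Allen-Zhu et al. [1]). Bucketwise maxima were used for embeddings of sparse vectors by Silwal et al. [16], and repeated hashing with low sensitivity by Berger et al. [2]. Our hash functions follow the prefix recursion of Christiani et al. [4]. The resulting networks resemble the multiresolution hash encodings of Müller et al. [12].

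The second ingredient prevents the Lipschitz constants from adding up over the scales, which cannot be made orthogonal when $p\ne2$. We decompose the *range* of the function into the intervals $[2^{2^i},2^{2^{i+1}}]$, in the spirit of the truncation method of Maz'ya [11]. We show that each of these intervals needs only boundedly many spatial scales, and we reassemble the pieces by a maximum instead of a sum.

Section 2 collects the required facts on Besov balls. Section 3 provides a way of describing narrow ANNs. Section 4 constructs the sparse codes, and Section 5 proves the approximation results.

## 2 Properties of functions in Besov balls

This section records estimates for piecewise polynomial approximations, which are used in Section 5, and proves item (iii) of Theorem 1.1.

From now on $d,s,\tau,q,p,K,\Gamma_n$ are as in Theorem 1.1 and $\Omega=[0,1]^d$. The letter $C$ denotes constants in $[1,\infty)$ that may change from line to line. They depend only on $d,s,\tau,q,p$ and, in statements that contain a parameter $\delta$, on $\delta$. We write $\|\cdot\|_\rho$ for the (quasi-)norm of $L_\rho(\Omega)$ and $|\cdot|_\rho$ for the $\ell_\rho$-norm of a vector. We set $y_+=\max\{y,0\}$, $\operatorname{cl}(y)=\min\{1,y_+\}$, and $[N]=\{0,\dots,N-1\}$. Scalar functions and inequalities are applied to vectors componentwise.

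### 2.1 Piecewise polynomial approximations

Let $r=\lfloor s\rfloor+1$ and let $\omega_r$ be the modulus of smoothness of order $r$. The Besov quasi-norm of $f$ is $\|f\|_\tau$ plus the $\ell_q$-quasi-norm of $(2^{js}\omega_r(f,2^{-j})_\tau)_{j\ge0}$. Thus every $f\in K$ satisfies

$$\|f\|_\tau\le1\qquad\text{and}\qquad\omega_r(f,2^{-j})_\tau\le2^{-js}\quad\text{for all }j\in\mathbb N_0.\tag{2.1}$$

Our upper bounds use only (2.1) and the classical fact that $K$ is precompact in $L_p$, and in $C(\Omega)$ if $p=\infty$. Since (2.1) persists when $\tau$ is decreased, **we assume in all upper bounds that $\tau<p$**.

Let $V_j$ be the space of functions that, on every dyadic cube $Q$ of side $2^{-j}$, are polynomials of degree less than $r$ in each variable. Let $P_j\colon L_1\to V_j$ be the cubewise $L_2$-projection, and let $\mathbb E_j$ be the operator of cubewise averaging. For $\beta\in[r]^d$ let $\varphi_{Q,\beta}(x)=(2^j(x-x_Q))^\beta\,\mathbb 1_Q(x)$, where $x_Q$ is the lower corner of $Q$. These functions take values in $[0,1]$, and every $z\in V_j$ has a unique expansion $z=\sum_{Q,\beta}c_{Q,\beta}(z)\varphi_{Q,\beta}$.

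All quasi-norms on a finite-dimensional space are equivalent. Hence for $z\in V_j$, $f\in L_1$, and $\rho\in[\min\{\tau,1\},\infty)$ we have

$$\max_\beta|c_{Q,\beta}(z)|\asymp\|z\|_{L_\infty(Q)}\asymp\Big(\frac1{|Q|}\int_Q|z|^\rho\Big)^{1/\rho}\qquad\text{and}\qquad|P_jf|\le C\,\mathbb E_j|f|.\tag{2.2}$$

In particular, the projections $P_j$ are uniformly bounded on $L_\rho$ for $\rho\in[1,\infty]$, and

$$\|z\|_\rho\le C\,2^{jd(1/\tau-1/\rho)}\|z\|_\tau\qquad\text{for all }z\in V_j,\ \rho\in[\tau,\infty].\tag{2.3}$$

We also use the following Jackson estimate from DeVore & Popov [9], which holds for all $\tau\in(0,\infty]$: for every $f\in L_\tau$ and $j\in\mathbb N_0$ there exists $S_j\in V_j$ with $\|f-S_j\|_\tau\le C\omega_r(f,2^{-j})_\tau$.

**Lemma 2.1.** *Let $f\in K$ and let $S_j$, $j\in\mathbb N_0$, be as above. Then*

*(i) for every $\rho\in[p,\infty]$ with $s>d(1/\tau-1/\rho)$ it holds that $\|f\|_\rho\le C_\rho$ and $\|f-S_j\|_\rho\le C_\rho2^{-j(s-d(1/\tau-1/\rho))}$, where $C_\rho$ does not depend on $f$ or $j$, and*

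*(ii) for all $j'\ge j\ge0$ it holds that $\|f-S_j\|_\tau+\big\|\mathbb E_{j'}|f-S_j|\big\|_\tau\le C2^{-js}$.*

*Proof of Lemma 2.1.* The functions $U_i=S_{i+1}-S_i\in V_{i+1}$ satisfy $\|U_i\|_\tau\le C2^{-is}$, and $\|S_0\|_\tau\le C$. By (2.3) the series $f-S_j=\sum_{i\ge j}U_i$ converges geometrically in $L_\rho$. This proves item (i).

For $\tau\ge1$, item (ii) follows from Jensen's inequality. Let $\tau<1$ and $i\ge j$. If a cube of side $2^{-j'}$ is rescaled to $\Omega$, then the restriction of $U_i$ to it becomes an element of $V_{i+1-j}$. Applying (2.3) with $\rho=1$ on every such cube gives

$$\big\|\mathbb E_{j'}|U_i|\big\|_\tau\le C\,2^{(i-j)d(1/\tau-1)}\,2^{-is}.$$

Since $s>d(1/\tau-1)$, summing the $\tau$-th powers over $i\ge j$ proves item (ii). ∎

### 2.2 Lower bounds for continuous parameter selections

The next lemma is due to [7, 8, 15].

**Lemma 2.2.** *There exists $c>0$ such that for every $n\in\mathbb N$, every continuous $a\colon K\to\mathbb R^n$, and every $M\colon\mathbb R^n\to L_p$ it holds that $\sup_{f\in K}\|f-M(a(f))\|_p\ge cn^{-s/d}$.*

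*Proof of Lemma 2.2.* Let $j$ be minimal with $N=2^{jd}\ge2n$, and let $\chi\ne0$ be a smooth function with compact support in $(0,1)^d$. For $y\in[-1,1]^N$ let $f_y=c_02^{-js}\sum_Qy_Q\,\chi(2^j(\cdot-x_Q))$. Then $\omega_r(f_y,h)_\infty\le Cc_02^{-js}\min\{1,(2^jh)^r\}$. As $r>s$, we have $f_y\in K$ for a small constant $c_0>0$.

Let $V\in\mathbb R^{N\times(n+1)}$ be a Vandermonde matrix with distinct nodes. For every $\xi$ in the unit sphere of $\mathbb R^{n+1}$, at most $n$ entries of $V\xi$ vanish. By compactness we can scale $V$ so that at least $N-n$ entries always have modulus at least $1$. Let $y(\xi)$ be the truncation of $V\xi$ to $[-1,1]^N$. The map $\xi\mapsto f_{y(\xi)}$ is odd and continuous. By the Borsuk–Ulam theorem, some $f=f_{y(\xi)}$ satisfies $a(f)=a(-f)$. One of the targets $f$ and $-f$ therefore has error at least $\|f\|_p\ge\|f\|_1\ge\frac12c_0\|\chi\|_12^{-js}$. ∎

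## 3 Artificial neural network (ANN) calculus

We describe narrow networks as programs. Subsection 3.1 introduces these programs and lists the subroutines needed in Section 4. Lemma 3.3 converts a program that is correct away from a dyadic grid into an ANN that is stable on the whole cube.

### 3.1 Programs and schemes

**Definition 3.1 (Programs).** A *program* acts on at most $C$ real registers, which initially hold the input and zeros. It is a finite list of instructions. Each instruction overwrites one register with an affine function of the registers, with the positive part of such a function, or with a parameter $\theta_i$. Every parameter occurs in exactly one instruction. The output is read from a designated register, and the *cost* is the number of instructions.

Maxima, minima, absolute values, and truncations have bounded cost. Every program below consists of unrolled loops of bounded nesting depth, and each loop keeps boundedly many running values. So the number of registers is always bounded. We use four subroutines.

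**(R1) Tables.** For integers $u,u'$ we have $\mathbb 1_{u=u'}=(1-|u-u'|)_+$. Hence every fixed function on $[B]$ can be evaluated at cost $CB$.

**(R2) Digits of integers.** The leading binary digit of $\nu\in[2^b]$ is $\operatorname{cl}(\nu-2^{b-1}+1)$. Hence the first $\ell$ digits, one after another, and the remainder can be computed at cost $C\ell$.

**(R3) Digits of points.** For $x\in\Omega$ let $\Delta_J(x)=\min_i\operatorname{dist}(x_i,2^{-J}\mathbb Z)$. If $J\ge1$ and $\Delta_J(x)\ge\zeta>0$, then the first binary digit of $x_i$ is $\operatorname{cl}((x_i-\frac12)/\zeta)$. By iteration, the index in $[2^{Jd}]$ of the cube $Q\ni x$ of side $2^{-J}$ and the local coordinates $2^J(x-x_Q)$ can be computed at cost $C(J+1)$.

**(R4) Products.** Let $\operatorname{tent}(y)=1-|2y-1|$. By Yarotsky [18], the function $\operatorname{sq}_b(y)=y-\sum_{i=1}^b4^{-i}\operatorname{tent}^{\circ i}(y)$ is the piecewise linear interpolant of $y^2$ on $[0,1]$ with nodes in $2^{-b}\mathbb Z$. For $y,y'\in[0,1]$ let

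$$y\odot_by'=\operatorname{sq}_b\big(\tfrac{y+y'}2\big)-\operatorname{sq}_b\big(\tfrac{|y-y'|}2\big).$$

This number lies in $[0,1]$, differs from $yy'$ by at most $4^{-b}$, is $2$-Lipschitz in $y$, and has cost $Cb$.

We call a norm on $\mathbb R^m$ *monotone* if $|\theta|\le|\theta'|$ implies $\|\theta\|\le\|\theta'\|$. All parameter norms constructed below are monotone.

**Definition 3.2 (Schemes).** A *scheme* on a set $X$ consists of a monotone norm on some $\mathbb R^m$, an *encoder* $\mathcal E\colon X\to\mathbb R^m$, and a *decoder* $\mathcal D$. The decoder assigns to every $\theta\in\mathbb R^m$ a measurable function on $\Omega$, and $\sup_{\theta,x}|\mathcal D(\theta)(x)|<\infty$. The scheme has *cost at most $Z$* if there exists an integer $J\in[0,Z]$ such that, for every $\zeta>0$, some program of cost at most $Z$ computes $\mathcal D(\theta)(x)$ for all $\theta$ and all $x$ with $\Delta_J(x)\ge\zeta$.

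Since $\Delta_J$ is nonincreasing in $J$, decoders can be combined by sums and maxima, and their costs then add up to within a constant factor. Lipschitz constants of decoders always refer to the norm of $L_p$.

### 3.2 ANN representations for schemes

The next lemma removes the neighborhood of the grid by comparing shifted copies of the decoder. It is a variant of the median construction in [10, 14].

**Lemma 3.3.** *Let $Z\ge1$ and $\varepsilon>0$, and let $(\mathcal E,\mathcal D)$ be a scheme on $L_p$ of cost at most $Z$ such that $\mathcal E$ is $\gamma_1$-Lipschitz, $\mathcal D$ is $\gamma_2$-Lipschitz, and $\sup_{f\in K}\|f-\mathcal D\mathcal Ef\|_p\le\varepsilon$. Then there exist an ANN with free biases and realization map $M$, a norm on its free biases, and a selection $a$ on $L_p$ such that*

*(i) the width is at most $C$, and the depth and the number of free biases are at most $CZ$,*

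*(ii) $a$ is $C\gamma_1$-Lipschitz and $M$ is $C\gamma_2$-Lipschitz, and*

*(iii) it holds that $\sup_{f\in K}\|f-M(a(f))\|_p\le C\varepsilon$.*

*Proof of Lemma 3.3.* Let $J$ be as in Definition 3.2 and let $H>0$ be a bound for $|\mathcal D|$. For $\zeta>0$ with $4(d+1)\zeta\le2^{-J}$ define maps of $\Omega$ into itself by

$$T_i(x)=(1-4d\zeta)x+4i\zeta(1,\dots,1),\qquad i=0,\dots,d.$$

By the precompactness of $K$ we can fix $\zeta$ so small that $\|f\circ T_i-f\|_p\le\varepsilon$ for all $f\in K$ and $\|h\circ T_i\|_p\le2\|h\|_p$ for all $h\in L_p$. For every $x$ and every coordinate, at most one $i$ brings that coordinate of $T_i(x)$ closer than $2\zeta$ to $2^{-J}\mathbb Z$. Hence some $i$ satisfies $\Delta_J(T_ix)\ge2\zeta$.

Let $\mathsf P$ be the program that belongs to $\zeta$, and set

$$F(\theta^0,\dots,\theta^d)(x)=\max\Big\{-H,\ \max_i\min\big\{\mathsf P(\theta^i,T_ix),\ H\big(2\zeta^{-1}\Delta_J(T_ix)-3\big)\big\}\Big\}.$$

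Since $\operatorname{dist}(y,2^{-J}\mathbb Z)=2^{-J-1}\operatorname{tent}^{\circ(J+1)}(y)$ on $[0,1]$, a program of cost $CZ$ computes $F$ on all of $\Omega$.

An index $i$ with $\Delta_J(T_ix)<\zeta$ does not affect the value of $F$. For the other indices we have $\mathsf P(\theta^i,T_ix)=\mathcal D(\theta^i)(T_ix)$, and if $\Delta_J(T_ix)\ge2\zeta$, then the inner minimum equals this value. Consequently, we have pointwise

$$|F(\theta^0,\dots,\theta^d)-F(\vartheta^0,\dots,\vartheta^d)|\le\sum_i|\mathcal D(\theta^i)-\mathcal D(\vartheta^i)|\circ T_i,$$

$$|F(\theta,\dots,\theta)-f|\le\sum_i|\mathcal D(\theta)\circ T_i-f|.$$

So $F$ is $2\gamma_2$-Lipschitz for the sum of the norms, and $\|F(\mathcal Ef,\dots,\mathcal Ef)-f\|_p\le3(d+1)\varepsilon$ for $f\in K$.

Finally, represent every register as the difference of two ReLU neurons, using $y=y_+-(-y)_+$. Every instruction becomes one layer. An instruction that loads a parameter becomes a pair of neurons with zero incoming weights and free biases. Thus $\theta^i=(b^i)_+-(\tilde b^i)_+$, where $b^i,\tilde b^i$ are vectors of free biases. We use the norm $\sum_i(\|b^i\|+\|\tilde b^i\|)$ and select $b^i=\mathcal Ef$ and $\tilde b^i=-\mathcal Ef$. Taking positive parts is $1$-Lipschitz for a monotone norm, and items (i)–(iii) follow. ∎

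## 4 Lipschitz stable codes for sparse vectors and sparse piecewise polynomials

The goal of this section is Lemma 4.5, which stores a piecewise polynomial with few nonzero coefficients in a Lipschitz stable way. It rests on the code in Proposition 4.3, which in turn uses the hash functions of Lemma 4.1. For real $k>0$ we call a vector *$k$-sparse* if it has at most $k$ nonzero entries.

### 4.1 Hash functions with short descriptions

A table of a random hash function would be too large for our networks. We therefore compose a few permutations of the set of buckets.

**Lemma 4.1.** *Let $B,\ell,R\in\mathbb N$, $k,A\in[1,\infty)$, $\eta\in(0,1)$ satisfy $B2^\ell\le kA$, $B\ge e^2k/\eta$, and $\eta R\ge\ln(4e\ell A)$. Then there exist permutations $\sigma_{h,i}$ of $[B]$, for $h\in[R]$ and $i\in\{1,\dots,\ell\}$, such that the maps*

$$\pi_h\colon[B]\times\{0,1\}^\ell\to[B],\qquad\pi_h(u,v)=\big(\sigma_{h,\ell}^{v_\ell}\circ\dots\circ\sigma_{h,1}^{v_1}\big)(u),$$

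*where $\sigma^0$ is the identity, satisfy $\frac1R\sum_h|\pi_h(S)|\ge(1-\ell\eta)|S|$ for every set $S$ with $|S|\le k$.*

*Proof of Lemma 4.1.* Choose the permutations independently and uniformly. Let $\pi_{h,i}$ be the map on $[B]\times\{0,1\}^i$ defined by the first $i$ of them, so that $\pi_{h,0}$ is the identity.

Fix $i\ge1$ and $S\subseteq[B]\times\{0,1\}^i$ with $t=|S|\in[1,k]$. Let $S_0,S_1\subseteq[B]\times\{0,1\}^{i-1}$ be the sections of $S$ at $v_i=0$ and $v_i=1$, and let $U_{h,b}=\pi_{h,i-1}(S_b)$. Then

$$\sum_h|\pi_{h,i}(S)|=\sum_h\big(|U_{h,0}|+|U_{h,1}|\big)-Z_S,\qquad\text{where}\quad Z_S=\sum_h|U_{h,0}\cap\sigma_{h,i}(U_{h,1})|.\tag{4.1}$$

Condition on the permutations with second index less than $i$, and let $y=\lceil\eta Rt\rceil$. There are at most $Rt$ pairs $(h,u)$ with $u\in U_{h,1}$. The probability that $y$ given pairs all satisfy $\sigma_{h,i}(u)\in U_{h,0}$ is at most $(t/B)^y$. Therefore

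$$\mathbb P(Z_S\ge\eta Rt)\le\binom{Rt}{y}\Big(\frac tB\Big)^y\le\Big(\frac{et}{\eta B}\Big)^y\le\Big(\frac t{ek}\Big)^{\eta Rt}\le\Big(\frac t{4e\ell Ak}\Big)^t.$$

There are at most $(eAk/t)^t$ sets $S$ of size $t$, and $\ell\sum_{t\ge1}(4\ell)^{-t}<1$. Hence some choice of the permutations satisfies $Z_S\le\eta R|S|$ for all $i$ and all $S$ with $|S|\le k$. Induction on $i$ in (4.1) now gives $\frac1R\sum_h|\pi_{h,i}(S)|\ge(1-i\eta)|S|$. ∎

### 4.2 Codes for sparse vectors

**Definition 4.2 (Codes).** Let $N$ be a power of two. A *code* on $[0,1]^N$ consists of a monotone norm on some $\mathbb R^m$ and of maps $E\colon[0,1]^N\to\mathbb R^m$ and $D\colon\mathbb R^m\to[0,1]^N$. Its *cost* is the least cost of a program that computes $D(\theta)_\nu$ from the input $\nu\in[N]$ for all $\theta$. Lipschitz constants of $E$ and $D$ refer to $|\cdot|_p$.

The *zero code* has $m=0$, $D=0$, and cost $0$. The *identity code* has $E(x)=x$, $D=\operatorname{cl}$, and the norm $|\cdot|_p$. Its cost is at most $CN$, because $D(\theta)_\nu=\sum_{\nu'}\min\{\operatorname{cl}(\theta_{\nu'}),\mathbb 1_{\nu=\nu'}\}$.

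**Proposition 4.3.** *Let $\delta\in(0,1]$, let $N$ be a power of two, and let $k>0$ and $A\ge\max\{2,N/k\}$. Then there exists a code on $[0,1]^N$ such that*

*(i) $E$ is $C$-Lipschitz and $D$ is $1$-Lipschitz,*

*(ii) the map $x\mapsto x-DEx$ is $1$-Lipschitz for $|\cdot|_\infty$ and satisfies $0\le x-DEx\le x$,*

*(iii) it holds for every $k$-sparse $x$ that $|x-DEx|_1\le|x|_1/A$, and*

*(iv) the cost is at most $CkA^\delta$.*

*Proof of Proposition 4.3.* If $k<1$, the zero code has these properties. So let $k\ge1$. Set $T=\lceil4/\delta\rceil$ and $\eta=A^{-1/T}/(2\log_2A)$, and let $B$ be the least power of two with $B\ge e^2k/\eta$. If $B\ge N$, the identity code has the required properties.

Otherwise $N=B2^\ell$ with $1\le\ell\le\log_2A$. Identify $\nu\in[N]$ with $(u,v)\in[B]\times\{0,1\}^\ell$, where $v$ lists the first $\ell$ binary digits of $\nu$ and $u$ is the remainder. Take the maps $\pi_h$ from Lemma 4.1 with $R=\lceil\eta^{-1}\ln(4e\ell A)\rceil$. We call the fibers of $\pi_h$ *buckets*. Since $\pi_h(\cdot,v)$ is a permutation, every bucket contains exactly one index with any given *address* $v$.

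*Step 1: one bucket.* For an address $v$ let $\epsilon_v=(2v_i-1)_{i\le\ell}\in\{-1,1\}^\ell$. For $y=(y_v)_v\in[0,1]^{2^\ell}$ and $z\in\mathbb R^\ell$ define

$$\operatorname{write}(y)=\sum_v\Big(y_v-\max_{v'\ne v}y_{v'}\Big)_+\epsilon_v,\qquad\operatorname{read}_v(z)=\operatorname{cl}\Big(\min_{i\le\ell}\epsilon_{v,i}z_i\Big).$$

At most one term of the sum is nonzero, and so

$$\operatorname{read}_v(\operatorname{write}(y))=\Big(y_v-\max_{v'\ne v}y_{v'}\Big)_+.\tag{4.2}$$

On the closed convex set where $y_v$ is a largest entry and $y_{v'}$ is a largest remaining entry, we have $\operatorname{write}(y)=(y_v-y_{v'})\epsilon_v$. Finitely many such sets cover the domain. Thus $\operatorname{write}$ is $2$-Lipschitz from $|\cdot|_\infty$ to $|\cdot|_\infty$. We also claim that

$$\sum_v|\operatorname{read}_v(z)-\operatorname{read}_v(z')|\le|z-z'|_\infty\qquad\text{for all }z,z'\in\mathbb R^\ell.\tag{4.3}$$

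Each function $\operatorname{read}_v$ is $1$-Lipschitz and vanishes outside the open orthant of $\epsilon_v$. This proves (4.3) unless $z$ and $z'$ lie in different open orthants. In that case $z_i$ and $z_i'$ have opposite signs for some $i$, and the sum is at most $|z_i|+|z_i'|=|z_i-z_i'|$.

*Step 2: one round.* Consider arrays $\vartheta=(\vartheta_{h,u})_{h\in[R],u\in[B]}$ with entries in $\mathbb R^\ell$, equipped with the norm

$$\|\vartheta\|=\Big(\frac1R\sum_{h,u}|\vartheta_{h,u}|_\infty^p\Big)^{1/p},$$

or with the maximum norm if $p=\infty$. Let $E_1(x)_{h,u}$ be the result of applying $\operatorname{write}$ to the restriction of $x$ to the bucket $\pi_h^{-1}(u)$. For an index $\nu$ with address $v$ let

$$D_1(\vartheta)_\nu=\frac1R\sum_h\operatorname{read}_v\big(\vartheta_{h,\pi_h(\nu)}\big).$$

For every $h$ the buckets partition $[N]$. Hence $E_1$ is $2$-Lipschitz, and (4.3) and Jensen's inequality show that $D_1$ is $1$-Lipschitz. The residual $\Phi(x)=x-D_1E_1x$ is therefore $3$-Lipschitz for $|\cdot|_p$. By (4.2),

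$$\Phi(x)_\nu=\frac1R\sum_h\min\Big\{x_\nu,\ \max_{\nu'\ne\nu:\ \pi_h(\nu')=\pi_h(\nu)}x_{\nu'}\Big\}.\tag{4.4}$$

So $0\le\Phi(x)\le x$, and $\Phi$ is $1$-Lipschitz for $|\cdot|_\infty$.

Let $x$ be $k$-sparse, and for $\xi>0$ let $S_\xi=\{\nu:x_\nu>\xi\}$. The $h$-th term in (4.4) exceeds $\xi$ exactly when $\nu$ belongs to $S_\xi$ and shares its bucket with another element of $S_\xi$. There are at most $2(|S_\xi|-|\pi_h(S_\xi)|)$ such indices. Lemma 4.1 thus gives

$$|\Phi(x)|_1\le\int_0^12\ell\eta\,|S_\xi|\,\mathrm d\xi=2\ell\eta\,|x|_1\le A^{-1/T}|x|_1.\tag{4.5}$$

*Step 3: $T$ rounds.* Let $E(x)=(E_1\Phi^tx)_{t\in[T]}$ and $D(\theta)=\operatorname{cl}\big(\sum_{t\in[T]}D_1\theta_t\big)$, with the norm $\sum_t\|\theta_t\|$. Then $E$ is $3^T$-Lipschitz and $D$ is $1$-Lipschitz. Telescoping gives $x-DEx=\Phi^Tx$. Since $\Phi$ does not enlarge supports, (4.4) and (4.5) prove items (ii) and (iii).

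*Step 4: the program.* For every pair $(t,h)$, first compute $\pi_h(\nu)$. This takes $\ell$ table evaluations by (R1) and (R2), together with the identity $\sigma^{v_i}(u)=(u-Bv_i)_++(\sigma(u)-B(1-v_i))_+$.

Then, for every $u\in[B]$, load the $\ell$ entries $z_i$ of $(\theta_t)_{h,u}$ one at a time and truncate them to $[-1,1]$, which does not change $\operatorname{read}_v$. After the truncation we have $\epsilon_{v,i}z_i=|z_i+\epsilon_{v,i}|-1$. So (R2) and a running minimum compute $\operatorname{read}_v(z)$ at cost $C\ell$. Add $\frac1R\min\{\operatorname{read}_v(z),\mathbb 1_{u=\pi_h(\nu)}\}$ to a running sum, and apply $\operatorname{cl}$ at the end.

Every parameter is loaded once. The cost is at most $CTRB\ell\le CkA^{2/T}(\log_2A)^4\le CkA^\delta$. ∎

For $p=\infty$ no coordinate may be lost. We achieve this by encoding the residual again and again.

**Corollary 4.4.** *Let $p=\infty$ and let $\delta,N,k,A$ be as in Proposition 4.3. Then there exists a code on $[0,1]^N$ of cost at most $CkA^\delta$ such that*

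*(i) $E$ is $C$-Lipschitz, $D$ is $C\Gamma_N$-Lipschitz, and $D$ is $2$-Lipschitz if $A\ge N$, and*

*(ii) it holds for every $k$-sparse $x$ that $|x-DEx|_\infty\le2/A$.*

*Proof of Corollary 4.4.* We may assume that $k\le N$. Let $A_i=A^{2^i}$ and $k_i=kA/A_i$, so that $k_0=k$ and $k_{i+1}=k_i/A_i$. Let $I$ be the first index with $k_I<1$. Then $I\le C\Gamma_N$, and $I\le2$ if $A\ge N$.

For $i<I$ let $(E^{(i)},D^{(i)})$ be the code from Proposition 4.3 with $(\delta/4,k_i,A_i^2)$ in place of $(\delta,k,A)$. This is allowed because $N\le k_iA_i$. The costs add up to at most $CkA\sum_iA_i^{\delta/2-1}\le CkA^\delta$. Define

$$x^{(0)}=x,\qquad x^{(i+1)}=\big(x^{(i)}-D^{(i)}E^{(i)}x^{(i)}-1/A_i\big)_+.$$

Let $E(x)=(E^{(i)}x^{(i)})_{i<I}$ and $D(\theta)=\operatorname{cl}\big(\sum_{i<I}D^{(i)}\theta_i\big)$, with the norm $\max_i\|\theta_i\|$. By item (ii) of Proposition 4.3, every map $x\mapsto x^{(i)}$ is $1$-Lipschitz. This proves item (i).

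If $x^{(i)}$ is $k_i$-sparse, then its residual has $\ell_1$-norm at most $k_i/A_i^2$, and so $x^{(i+1)}$ is $k_{i+1}$-sparse. For $k$-sparse $x$ we conclude that $x^{(I)}=0$. Hence $0\le x-\sum_{i<I}D^{(i)}E^{(i)}x^{(i)}\le\sum_i1/A_i\le2/A$. ∎

### 4.3 Schemes for sparse piecewise polynomials

**Lemma 4.5.** *Let $\delta\in(0,1]$, $J\in\mathbb N_0$, $N=2^{Jd}$, $\beta\in[r]^d$, $H,k>0$, and $A\ge\max\{2,N/k\}$. Index vectors in $[0,H]^N$ by the cubes $Q$ of side $2^{-J}$. Then there exists a scheme on $[0,H]^N$ such that*

*(i) it holds for all $c,c'$ that $\|\mathcal Ec-\mathcal Ec'\|\le CN^{-1/p}|c-c'|_p$,*

*(ii) $\mathcal D$ is $C\Gamma_N$-Lipschitz, and it is $C$-Lipschitz if $A\ge N$,*

*(iii) it holds for every $k$-sparse $c$ that $\|\mathcal D\mathcal Ec-\sum_Qc_Q\varphi_{Q,\beta}\|_p\le CH/A$, and*

*(iv) the cost is at most $C(\min\{N,kA^\delta\}+J+\log_2A)$.*

*Proof of Lemma 4.5.* If $N\le kA^\delta$, let $(E,D)$ be the identity code. Otherwise take the code from Proposition 4.3 with $(\delta/p,A^p)$ in place of $(\delta,A)$ if $p<\infty$, and the code from Corollary 4.4 if $p=\infty$. In every case $N^{-1/p}|x-DEx|_p\le2/A$ for $k$-sparse $x$. For $p<\infty$ this uses that $|y|_p^p\le|y|_1\le N$ on $[0,1]^N$.

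Multiply the norm of the code by $HN^{-1/p}$ and let $\mathcal E(c)=E(c/H)$. To define $\mathcal D(\theta)$ at a point of the cube $Q$, start from $D(\theta)_Q$. Multiply successively by the $|\beta|$ local coordinates that make up $\varphi_{Q,\beta}$, using $\odot_b$ with $b=\lceil\log_2A\rceil$. Then multiply by $H$.

By (R4), the result is a $2^{dr}H$-Lipschitz function of $D(\theta)_Q$, and it differs from $HD(\theta)_Q\varphi_{Q,\beta}$ by at most $drH/A$. This proves items (i)–(iii). Item (iv) follows from (R3) and (R4). ∎

We call a scheme from Lemma 4.5 a *channel* with amplitude $H$, sparsity $k$, and accuracy $A$.

## 5 Lipschitz stable ANN approximations for Besov balls

In this section we approximate the remainder that is left after a linear projection. Lemma 5.1 treats one range of its values, and Theorem 5.2 combines these ranges for $p<\infty$. Theorem 5.3 treats $p=\infty$. Theorem 1.1 and the result on stable manifold widths are deduced in Subsection 5.4.

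### 5.1 Normalized remainders

Fix $j\in\mathbb N_0$, and let $n=2^{jd}$ and $\varepsilon=2^{-js}$. We count levels from $j$ and write $P^t=P_{j+t}$ and $\mathbb E^t=\mathbb E_{j+t}$. A *$t$-cube* is a dyadic cube of side $2^{-j-t}$, and there are $N_t=n2^{dt}$ of them.

A *remainder* is a function $g=(f-P_jf)/\varepsilon$ with $f\in K$. For such a function let $G_t=(S_{j+t}-P_jf)/\varepsilon\in V_{j+t}$. Lemma 2.1 gives

$$\|g-G_t\|_\tau+\big\|\mathbb E^{t'}|g-G_t|\big\|_\tau\le C2^{-st}\qquad\text{for all }t'\ge t\ge0.\tag{5.1}$$

Since $P^0g=0$, we have $|G_0|=|P^0(g-G_0)|\le C\,\mathbb E^0|g-G_0|$. Together with (5.1) and (2.2), this yields

$$\|g\|_\tau+\|G_t\|_\tau+\big\|\mathbb E^t|g|\big\|_\tau\le C\qquad\text{for all }t\ge0.\tag{5.2}$$

Fix $\kappa>0$ so small that $\eta_0=\tau\big(\frac s{1+\kappa}-d(\frac1\tau-\frac1p)\big)$ is positive. We call a sequence $(t_l)_{l\ge0}$ in $\mathbb N_0$ *admissible* if $t_l=\lfloor(1+\kappa)t_{l-1}\rfloor+1$ for all $l\ge1$. For such a sequence and $l\ge1$ let

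$$w_l=(\mathbb E^{t_l}+\mathbb E^{t_{l-1}})|g-G_{t_{l-1}}|.$$

The recursion, the inequality $t_{l-1}\ge(t_l-1)/(1+\kappa)$, and (5.1) show for all $l\ge1$ that

$$t_l\ge(1+\kappa)^{l-1}(t_0+1)\qquad\text{and}\qquad2^{dt_l(1-\tau/p)}\|w_l\|_\tau^\tau\le C2^{-\eta_0t_l}.\tag{5.3}$$

Finally, for $A\ge2$ let

$$\psi_A(y)=\min\{A^2,\ y_+,\ (2y-A)_+\}.$$

This function is $2$-Lipschitz, vanishes for $y\le A/2$, equals $y$ on $[A,A^2]$, and lies between $0$ and $y_+$. With $A_i=2^{2^i}$ it follows for all $I\in\mathbb N$, $y\in\mathbb R$ that

$$\Big|y-\max_{i\in[I]}\psi_{A_i}(y)+\max_{i\in[I]}\psi_{A_i}(-y)\Big|\le2+|y|\,\mathbb 1_{|y|>A_I}.\tag{5.4}$$

### 5.2 Approximations in $L_p$ for finite $p$

**Lemma 5.1.** *Let $p<\infty$. Then there exist $\eta>0$ and $C_0\ge1$, independent of $j$, with the following property. For every $A\ge2$ and*

$$\phi_A(y)=\operatorname{sgn}(y)\big(\min\{|y|,A^{C_0}\}-A^{\tau/(2p)}\big)_+$$

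*there exists a scheme $(\mathcal E_A,\mathcal D_A)$ on $L_p$ such that*

*(i) $\mathcal D_A$ is $C$-Lipschitz, and $\|\mathcal E_Ag-\mathcal E_Ag'\|\le C\|\phi_A(g)-\phi_A(g')\|_p$ for all $g,g'\in L_p$,*

*(ii) the cost is at most $C(nA^{-\eta}+j+\log_2A)$, and*

*(iii) it holds for every remainder $g$ and both signs that $\|\psi_A(\pm\mathcal D_A\mathcal E_Ag)-\psi_A(\pm g)\|_p\le CA^{-\eta}$.*

*Proof of Lemma 5.1.* *Step 1: the scales.* Let $\lambda=A^{\tau/(2p)}$, and let $(t_l)$ be the admissible sequence with $t_0=\lfloor\frac\tau{2d}\log_2\lambda\rfloor$. Let $L$ be the first index with $2^{-s\tau t_L}\le A^{-2p-1}$. Then $t_L\le C\log_2A$. Moreover, $t_0+1\ge\frac{\tau^2}{4pd}\log_2A$, so (5.3) shows that $L\le C$, uniformly in $A$ and $j$. Choose the constant $C_0\ge1$ such that $\Lambda=A^{C_0}$ satisfies

$$2^{dt_L}\Lambda^{-\tau}\le A^{-2p-1}.\tag{5.5}$$

For arbitrary $g\in L_p$ let

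$$u=\phi_A(g),\qquad z_0=P^{t_0}u,\qquad z_l=(P^{t_l}-P^{t_{l-1}})u\quad(1\le l\le L).$$

We expand $z_l$ on the $t_l$-cubes. Since $|u|\le\Lambda$, all coefficients are bounded by $C\Lambda$.

*Step 2: sparsity.* Let $g$ be a remainder. Let $X$ be the union, over $0\le l\le L$, of the $t_l$-cubes $Q$ with $\|G_{t_l}\|_{L_\infty(Q)}>\Lambda$. By (2.2), (5.2), and (5.5),

$$|X|\le C\Lambda^{-\tau}\le C2^{-dt_L}A^{-2p-1}.\tag{5.6}$$

The function $\phi_A$ is $1$-Lipschitz, and $|\phi_A(y)-y|\le\lambda$ for $|y|\le\Lambda$. Hence, on every $t_l$-cube that is not contained in $X$,

$$|u-G_{t_l}|\le|g-G_{t_l}|+\lambda.\tag{5.7}$$

For $l\ge1$ we have $z_l=(P^{t_l}-P^{t_{l-1}})(u-G_{t_{l-1}})$. For $l=0$ we use $|u|\le|g|$ and set $w_0=\mathbb E^{t_0}|g|$. In both cases (2.2) and (5.7) give a constant $C_1$ such that, for every $t_l$-cube $Q$,

$$|c_{Q,\beta}(z_l)|\le C_1\big(\lambda+w_l(x)\big)\qquad\text{for all }x\in Q\setminus X.\tag{5.8}$$

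Let $\mu_0=\lambda$ and $\mu_l=2^{dt_l/p}$ for $l\ge1$. For arbitrary $g\in L_p$ define the vectors

$$c^{l,\beta,\pm}=\Big(\big(\pm c_{Q,\beta}(z_l)-C_1(\lambda+\mu_l)\big)_+\Big)_Q\in[0,C\Lambda]^{N_{t_l}}.$$

If $g$ is a remainder, then by (5.8) they are supported on cubes contained in $X\cup\{w_l>\mu_l\}$. The number of these cubes is at most $n2^{dt_l}(|X|+\mu_l^{-\tau}\|w_l\|_\tau^\tau)$. The first term is controlled by (5.6). For the second term, (5.2), (5.3), and the choice of $t_0$ give a constant $\eta_1\in(0,1]$ with

$$2^{dt_0}\mu_0^{-\tau}\|w_0\|_\tau^\tau\le C\lambda^{-\tau/2}\le CA^{-\eta_1}$$

and, for $l\ge1$,

$$2^{dt_l}\mu_l^{-\tau}\|w_l\|_\tau^\tau=\mu_l^{p-\tau}\|w_l\|_\tau^\tau\le C2^{-\eta_0t_l}\le CA^{-\eta_1}.\tag{5.9}$$

So for a remainder all vectors $c^{l,\beta,\pm}$ are $k$-sparse with $k=CnA^{-\eta_1}$.

*Step 3: the scheme.* Choose a constant $C_2\ge1$ with $A^{C_2}\ge\max\{\Lambda A,N_{t_L}/k\}$. Feed every vector $c^{l,\beta,\pm}$ into its own channel with amplitude $C\Lambda$, sparsity $k$, accuracy $A^{C_2}$, and $\delta=\eta_1/(2C_2)$. Let $\mathcal D_A$ be the sum of the outputs of the channels, taken with their signs, and let the norm be the sum of their norms.

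There are at most $C$ channels, and $kA^{C_2\delta}=CnA^{-\eta_1/2}$. Items (i) and (ii), for any $\eta\le\eta_1/2$, therefore follow from Lemma 4.5, from (2.2), and from the boundedness of the projections on $L_p$.

*Step 4: the error.* Let $g$ be a remainder and let $y=\mathcal D_A\mathcal E_Ag$. There are three sources of error.

First, the channels introduce an error of $L_p$-norm at most $C/A$.

Second, by (5.8), thresholding the coefficients changes $z_l$ outside $X$ by at most $C(\lambda+\min\{w_l,\mu_l\})$. For $l=0$ this is at most $C\lambda$. For $l\ge1$, (5.9) gives $\|\min\{w_l,\mu_l\}\|_p^p\le\mu_l^{p-\tau}\|w_l\|_\tau^\tau\le CA^{-\eta_1}$.

Third, $\sum_lz_l=P^{t_L}u$. By (5.7) and (2.2), outside $X$ we have

$$|P^{t_L}u-g|\le C(\lambda+\bar w),\qquad\text{where}\quad\bar w=|g-G_{t_L}|+\mathbb E^{t_L}|g-G_{t_L}|.$$

Here $\|\bar w\|_\tau^\tau\le CA^{-2p-1}$ by (5.1) and the choice of $L$.

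Thus, outside $X$, we can write $y=g+e_1+e_2+e_3$ with

$$|e_1|\le C_3\lambda,\qquad|e_2|\le C\bar w,\qquad\|e_3\|_p^p\le CA^{-\eta_1}.$$

Since $\psi_A$ is $2$-Lipschitz and takes values in $[0,A^2]$, it follows outside $X$ that

$$|\psi_A(y)-\psi_A(g)|\le|\psi_A(g+e_1)-\psi_A(g)|+\min\{A^2,C\bar w\}+2|e_3|.\tag{5.10}$$

If $C_3\lambda>A/4$, then $A\le C$ because $\lambda\le A^{1/2}$, and item (iii) is trivial. Otherwise the first term in (5.10) is at most $2C_3\lambda$ and vanishes unless $|g|>A/4$. By (5.2), the integral of its $p$-th power is at most $C\lambda^pA^{-\tau}=CA^{-\tau/2}$. For the second term the corresponding integral is at most $CA^{2(p-\tau)}\|\bar w\|_\tau^\tau\le C/A$. Finally, the set $X$ contributes at most $A^{2p}|X|\le C/A$ by (5.6).

The same argument applies to $-y$ and $-g$. This proves item (iii) with $\eta=\min\{\eta_1,\tau\}/(2p)$. ∎

**Theorem 5.2.** *Let $p<\infty$. Then there exists a scheme on $L_p$ of cost at most $Cn$ whose encoder and decoder are $C$-Lipschitz and which satisfies $\|g-\mathcal D\mathcal Eg\|_p\le C$ for every remainder $g$.*

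*Proof of Theorem 5.2.* Fix $\rho\in(p,\infty)$ with $s>d(1/\tau-1/\rho)$. By Lemma 2.1, every remainder satisfies $\|g\|_\rho\le C/\varepsilon$. Let $I\in\mathbb N$ be minimal with $A_I^{\rho-p}\ge\varepsilon^{-\rho}$. Then $A_I\le(2n)^C$ and

$$\|g\,\mathbb 1_{|g|>A_I}\|_p^p\le A_I^{p-\rho}\|g\|_\rho^\rho\le C.\tag{5.11}$$

With the schemes from Lemma 5.1, define $\mathcal E(g)=(\mathcal E_{A_i}g)_{i\in[I]}$ and

$$\mathcal D(\theta)=\max_{i\in[I]}\psi_{A_i}(\mathcal D_{A_i}\theta_i)-\max_{i\in[I]}\psi_{A_i}(-\mathcal D_{A_i}\theta_i),\qquad\|\theta\|=\Big(\sum_{i\in[I]}\|\theta_i\|^p\Big)^{1/p}.$$

The cost is at most $Cn\sum_iA_i^{-\eta}+CI\log_2(2n)\le Cn$. By (5.4), (5.11), and item (iii) of Lemma 5.1, the error on a remainder is at most $C+C\sum_iA_i^{-\eta}\le C$.

For the decoder we have pointwise

$$|\mathcal D\theta-\mathcal D\theta'|^p\le4^p\max_i|\mathcal D_{A_i}\theta_i-\mathcal D_{A_i}\theta_i'|^p\le4^p\sum_i|\mathcal D_{A_i}\theta_i-\mathcal D_{A_i}\theta_i'|^p.$$

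Integration shows that $\mathcal D$ is $C$-Lipschitz.

For the encoder, note that $\phi_{A_i}'$ is almost everywhere the indicator function of the set where $2^i\tau/(2p)<\log_2|y|<2^iC_0$. Every $y$ lies in at most $1+\log_2(2pC_0/\tau)$ of these sets. Hence $\sum_i|\phi_{A_i}(y)-\phi_{A_i}(y')|\le C|y-y'|$ for all $y,y'\in\mathbb R$. Item (i) of Lemma 5.1 now gives

$$\|\mathcal Eg-\mathcal Eg'\|^p\le C\int_\Omega\sum_i|\phi_{A_i}(g)-\phi_{A_i}(g')|^p\le C\|g-g'\|_p^p.\qquad∎$$

### 5.3 Approximations in the uniform norm

**Theorem 5.3.** *Let $p=\infty$. Then for each of the following specifications there exists a scheme on $L_\infty$ whose encoder is $C$-Lipschitz and which satisfies $\|g-\mathcal D\mathcal Eg\|_\infty\le C$ for every remainder $g$:*

*(i) the cost is at most $Cn$ and the decoder is $C\Gamma_n^2$-Lipschitz;*

*(ii) for a given $\delta\in(0,1]$, the cost is at most $Cn^{1+2\delta}$ and the decoder is $C$-Lipschitz.*

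*Proof of Theorem 5.3.* Let $(t_l)$ be the admissible sequence with $t_0=0$ for item (i) and with $t_0=\lfloor\delta j\rfloor$ for item (ii). Let $L\ge1$ be minimal with $n^{1/\tau}2^{-(s-d/\tau)t_L}\le1$. Then $N_{t_L}\le(2n)^C$. By (5.3) we have $L\le C\Gamma_n$ for item (i) and $L\le C$ for item (ii).

For $g\in L_\infty$ let $z_0=P^{t_0}g$ and $z_l=(P^{t_l}-P^{t_{l-1}})g$. If $g$ is a remainder, then item (i) of Lemma 2.1 gives

$$\Big\|g-\sum_{l=0}^Lz_l\Big\|_\infty\le C\|g-G_{t_L}\|_\infty\le C.\tag{5.12}$$

Moreover, for $l\ge1$ we have $|c_{Q,\beta}(z_l)|\le Cw_l$ on every $t_l$-cube $Q$. Hence (5.3) gives

$$\sum_Q|c_{Q,\beta}(z_l)|^\tau\le Cn2^{-\eta_0t_l}.\tag{5.13}$$

*Proof of item (i).* Here $z_0=0$ for remainders. For $1\le l\le L$ let $c^{l,\beta}=(2^lc_{Q,\beta}(z_l))_Q$. Since $t_l$ grows geometrically, (5.13) shows for remainders that $\sum_Q|c_Q^{l,\beta}|^\tau\le k_l$, where $k_l=Cn2^{-\eta_0t_l/2}$. Let $I\in\mathbb N$ be minimal with $A_I\ge k_1^{1/\tau}$. Then $A_I\le(2n)^C$, and for remainders all entries of $c^{l,\beta}$ are bounded by $A_I$. For remainders, the vectors $\psi_{A_i}(\pm c^{l,\beta})$ are also $k_{l,i}$-sparse with $k_{l,i}=2^\tau k_lA_i^{-\tau}$.

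Choose a constant $C_1\ge2$ with $(2^{t_l}A_i)^{C_1}\ge N_{t_l}/k_{l,i}$ for all $l$ and $i$. For $i\in[I]$, feed $\psi_{A_i}(\pm c^{l,\beta})$ into a channel with amplitude $A_i^2$, sparsity $k_{l,i}$, accuracy $(2^{t_l}A_i)^{C_1}$, and $\delta=\min\{1,\eta_0/4,\tau/2\}/C_1$. Its error is at most $C$, and its cost is at most

$$C\big(n\,2^{-\eta_0t_l/4}A_i^{-\tau/2}+\log_2(2n)\big).$$

These costs add up to at most $Cn$. Denote the outputs of the channels by $F_{l,\beta,i}^\pm$, and set

$$\mathcal D=\sum_{l=1}^L2^{-l}\sum_\beta\Big(\max_iF^+_{l,\beta,i}-\max_iF^-_{l,\beta,i}\Big).$$

As the norm, take the maximum over all channels of $2^{-l}$ times the norm of the channel. Then the encoder is $C$-Lipschitz and the decoder is $CL\Gamma_n$-Lipschitz.

Since $0\le\varphi_{Q,\beta}\le1$, (5.4) shows for remainders that the $l$-th summand of $\mathcal D\mathcal Eg$ differs from $z_l$ by at most $C2^{-l}$. Together with (5.12), this proves item (i).

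*Proof of item (ii).* For remainders, all coefficients of all $z_l$ are bounded by $H=C/\varepsilon$. For $0\le l\le L$ consider the vectors $\big(\min\{H,(\pm c_{Q,\beta}(z_l)-1)_+\}\big)_Q$. For remainders they are $Cn^{1+\delta}$-sparse. This follows from $N_{t_0}\le n^{1+\delta}$ for $l=0$ and from (5.13) for $l\ge1$.

Choose a constant $C_2\ge1$ with $(2n)^{C_2}\ge\max\{H,N_{t_L}\}$. Feed the vectors into channels with amplitude $H$, sparsity $Cn^{1+\delta}$, accuracy $(2n)^{C_2}$, and $\delta/C_2$ in place of $\delta$. Add the outputs with their signs, and add the norms.

There are at most $C$ channels. By Lemma 4.5, each has bounded Lipschitz constants, error at most $C$, and cost at most $Cn^{1+2\delta}$. Thresholding changes every $z_l$ by at most $C$. So (5.12) proves item (ii). ∎

### 5.4 ANN approximations and stable manifold widths for Besov balls

*Proof of Theorem 1.1.* Item (iii) is Lemma 2.2. For items (i) and (ii), first let $n=2^{jd}$ and $\varepsilon=2^{-js}$ as above.

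For $f\in K$, (2.2) and Lemma 2.1 bound the coefficients of $P_jf$ by $H=Cn$. For arbitrary $f\in L_p$, feed the vectors $\big(\min\{H,(\pm c_{Q,\beta}(P_jf))_+\}\big)_Q$ into channels with amplitude $H$, sparsity $n$, accuracy $2H/\varepsilon\ge n$, and $\delta=1$. By Lemma 4.5, their signed sum is a scheme of cost at most $Cn$ with bounded Lipschitz constants. For $f\in K$ it reproduces $P_jf$ up to the error $C\varepsilon$.

Apply the encoder from Theorem 5.2 or Theorem 5.3 to $(f-P_jf)/\varepsilon$. Multiply both its decoder and its norm by $\varepsilon$, and add them to the decoder and the norm of the previous scheme. The factors $\varepsilon$ and $1/\varepsilon$ cancel in both Lipschitz constants, and the error on $K$ is at most $C\varepsilon$.

Lemma 3.3 converts this scheme into an ANN of bounded width with error at most $C2^{-js}$. Its depth and its number of free biases are at most $C_42^{jd}$ for item (i), and at most $C_42^{jd(1+2\delta)}$ for item (ii), where $C_4$ does not depend on $j$. For item (ii) we choose $\delta$ with $\alpha(1+2\delta)\le s/d$.

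Now let $n\in\mathbb N$ be arbitrary, and take the largest $j$ for which the respective bound is at most $n$. This gives (1.1) and (1.2), and their counterparts in item (ii). If there is no such $j$, then $n<C_4$. In that case the zero network with a free output bias and $a_n=0$ has the required properties, because $K$ is bounded in $L_p$. ∎

Following [5], let $\delta^*_{n,\gamma}(K)_{L_p}$ be the infimum of $\sup_{f\in K}\|f-M(a(f))\|_p$ over all norms on $\mathbb R^n$ and all $\gamma$-Lipschitz maps $a\colon K\to\mathbb R^n$ and $M\colon\mathbb R^n\to L_p$.

**Corollary 5.4.** *Let $d,s,\tau,q,p,K$ be as in Theorem 1.1 and assume that $p<\infty$. Then there exist $c,C,\gamma_0\in(0,\infty)$ such that for all $\gamma\ge\gamma_0$, $n\in\mathbb N$ it holds that*

$$cn^{-s/d}\le\delta^*_{n,\gamma}(K)_{L_p}\le Cn^{-s/d}.$$

*Proof of Corollary 5.4.* The lower bound is item (iii) of Theorem 1.1. For the upper bound, append $n-m$ unused coordinates to the parameter vector in item (i). ∎
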